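\documentclass[12pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{{\mathbb R}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\E}{{\mathcal E}}
\renewcommand{\L}{{\mathcal L}}
\newcommand{\id}{{\textnormal{id}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Acyclic kernel machines: infinite depth beyond filtrations and Lipschitz kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An operator-valued kernel is a {\em kernel machine} if $\id-f$ is a homeomorphism, continuously in $f$, for every $f$ in its reproducing kernel Hilbert space. Vertechi and Bergomi proved this property for Lipschitz kernels that respect a continuous filtration.
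We replace the filtration with a condition on pairs of states, {\em acyclicity}, which is also necessary when the values of the kernel commute, and we find the optimal Lipschitz bound for the stable state.
When a filtration is present, possibly with jumps, we weaken the Lipschitz hypothesis to a condition of Osgood type. For integral kernels built from a scalar kernel, this condition is necessary and sufficient. For example, the Mat\'ern kernel of smoothness $\nu$ gives a kernel machine exactly when $\nu\ge1$.
\end{abstract}

\section{Introduction}

\paragraph{Background.}
Vertechi and Bergomi~\cite{VB20} encode a neural network as a single map $f$ on the space $X$ of all its activations. The forward pass on an input $u$ is the solution of $x=u+f(x)$. Training over a Reproducing Kernel Hilbert Space (RKHS) of such maps requires this equation to be well posed for {\em every} element of the space, however large its norm. Their main result~\cite[Thm.~5]{VB20} guarantees this under two hypotheses: the kernel respects a continuous filtration of $X$, and it is Lipschitz. The proof cuts $f$ along the filtration into finitely many contractions, so it needs both. Their later work~\cite{VB22} treats differentiable maps that respect a finite cofiltration. A fixed order is also the starting point of the older theory of abstract Volterra equations~\cite{DeSantis,Tonelli}.

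Well-posed systems with no order are known in the foundations of physics, under the name of {\em process functions}~\cite{BCRWZ,BW,Dourdent,TC}. These involve finitely many parties, each of which may apply an arbitrary function to its input. Baumeler and Tselentis~\cite{BT} showed that, if no choice of functions yields two fixed points, then every choice yields one. Their proof is an induction on the number of parties, and it does not apply to a continuum of neurons.

\paragraph{Aim.}
We want to know how much of each hypothesis of~\cite[Thm.~5]{VB20} is needed, and to replace it with a condition on the kernel that is necessary as well as sufficient.

\paragraph{Contributions.}
We prove two extensions of~\cite[Thm.~5]{VB20}. Each of them contains that theorem strictly.

The first removes the filtration. We call a kernel {\em acyclic} if any two distinct states differ in a part of the network that can barely tell them apart. Every acyclic Lipschitz kernel is a kernel machine (\cref{thm:acyclic}). For Lipschitz kernels with commuting values the converse holds, and uniqueness of solutions for all $f$ already implies existence and stability (\cref{cor:commutative}). This is a counterpart of~\cite{BT} for a continuum of neurons. If $\lambda$ is the Lipschitz constant of the kernel, then $(\id-f)^{-1}$ has Lipschitz constant at most
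\[
\exp\left(\frac{1+\lambda^2\norm{f}^2}{2}\right).
\]
This is a nonlinear form of Carleman's resolvent inequality~\cite{Carleman}, and we determine the exact optimal bound.

The second removes the Lipschitz hypothesis, and allows the filtration to jump. Among kernels that respect a filtration and are uniformly continuous on bounded sets, we characterize those whose stable state exists and is uniformly continuous on bounded sets (\cref{thm:causal}). It is enough that the modulus of continuity $\omega$ of the kernel satisfy
\[
\int_0^1\frac{r\,dr}{\omega(r)^2}=\int_1^\infty\frac{r\,dr}{\omega(r)^2}=\infty.
\]
For the integral kernels of~\cite[Sect.~4.3.1]{VB20} with a scalar base kernel, we obtain a complete classification (\cref{thm:integral}).

If the filtration and the Lipschitz hypothesis are dropped together, we prove uniqueness and stability. In that case we prove existence only for locally Lipschitz kernels.

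\paragraph{Structure.}
\Cref{sec:machines} fixes the notation and expresses well-posedness through an {\em energy} attached to pairs of states. In \cref{sec:acyclic} we bound the energy of acyclic kernels from below, deduce the first extension, and build a kernel machine that respects no filtration. \Cref{sec:nonlipschitz} contains the second extension and the results on sharpness.

\section{Kernel machines}
\label{sec:machines}

All Hilbert spaces are real, and all projections are orthogonal. In integrals we use the conventions $1/0=\infty$ and $1/\infty=0$.

\subsection{Kernels and filtrations}

Let $X$ be a Hilbert space. A {\em kernel} is a map $K\colon X\times X\to\L(X)$ such that $K(x,y)^*=K(y,x)$ and $\sum_{i,j}\langle c_i,K(x_i,x_j)c_j\rangle\ge0$ for all finite families $x_i,c_i\in X$. Its RKHS $H$ is a Hilbert space of maps $X\to X$, in which the maps $K(\cdot,x)c$ span a dense subspace~\cite{MP}. The evaluations $E_x\colon H\to X$, $E_xf=f(x)$, are bounded, and $K(x,y)=E_xE_y^*$. We set
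\begin{align*}
D(x,y)&=(E_x-E_y)(E_x-E_y)^*=K(x,x)+K(y,y)-K(x,y)-K(y,x),\\
d(x,y)&=\norm{E_x-E_y}=\norm{D(x,y)}^{1/2}.
\end{align*}
We say that $K$ is continuous, locally Lipschitz, or $\lambda$-Lipschitz if $x\mapsto E_x$ is. We say that $K$ is {\em regular} if $x\mapsto E_x$ is uniformly continuous on bounded sets. Recall that a uniformly continuous map on a ball is bounded.

\begin{definition}
\label{def:machine}
$K$ is a {\em kernel machine} if $(f,x)\mapsto f(x)$ is continuous, $\id-f$ is bijective for all $f\in H$, and the {\em stable state}
\[
S\colon H\times X\to X,\qquad S(f,u)=S_f(u)=(\id-f)^{-1}(u),
\]
is continuous. It is a {\em uniform kernel machine} if, in addition, $S$ is uniformly continuous on bounded subsets of $H\times X$.
\end{definition}

The first notion is that of~\cite{VB20}, restated by means of~\cite[Thm.~1]{VB20}.

\paragraph{Reducing projections.}
A projection $P$ of $X$ is {\em reducing} if it commutes with all the operators $K(x,y)$. One can think of $P$ as selecting a group of neurons with parameters of their own. Indeed, composition with $2P-\id$ sends $K(\cdot,x)c$ to $K(\cdot,x)(2P-\id)c$ and preserves the scalar products of such maps. It is therefore an isometric involution of $H$, so $f\mapsto Pf$ is a projection of $H$. In particular, if $\Delta_1,\dots,\Delta_m$ are mutually orthogonal reducing projections, then
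\begin{equation}
\label{eq:bessel}
\sum_{j=1}^m\norm{\Delta_jf}^2\le\norm{f}^2\quad\text{for all }f\in H.
\end{equation}

\paragraph{Filtrations.}
A {\em filtration} is a nondecreasing family of projections $\{\pi_t\}_{t\in[t_0,T]}$, with $\pi_{t_0}=0$ and $\pi_T=\id$, such that $t\mapsto\pi_tx$ is right-continuous for all $x$. We write $\pi_{t-}$ for the strong limit from the left. The filtration is {\em continuous} if $\pi_{t-}=\pi_t$ for all $t>t_0$.

\begin{definition}
\label{def:causal}
$K$ is {\em causal} with respect to a filtration if, for all $t\in(t_0,T]$ and $x,y\in X$,
\[
K(x,y)\pi_t=\pi_tK(x,y)=\pi_tK(\pi_{t-}x,\pi_{t-}y).
\]
\end{definition}

In this case $\pi_tD(x,\pi_{t-}x)\pi_t=0$, and therefore
\begin{equation}
\label{eq:causal}
\pi_tE_x=\pi_tE_{\pi_{t-}x}.
\end{equation}
With this terminology, \cite[Thm.~5]{VB20} states that {\em a Lipschitz kernel which is causal with respect to a continuous filtration is a kernel machine}. The finite-depth kernels of~\cite[Sect.~4.2]{VB20} are causal with respect to a piecewise constant filtration.

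\subsection{Energy}

We measure how large $f$ must be for $\id-f$ to bring two given states close together.

\begin{definition}
For $\eps>0$, the {\em energy} of $x,y\in X$ is
\[
\E_\eps(x,y)=\left\langle x-y,\,(D(x,y)+\eps)^{-1}(x-y)\right\rangle.
\]
\end{definition}

The following is the usual formula for the value of a ridge regression problem, see for instance~\cite{MP}.

\begin{proposition}
\label{prop:ridge}
For all $x,y\in X$ and $\eps>0$,
\begin{equation}
\label{eq:ridge}
\E_\eps(x,y)=\min_{f\in H}\left(\norm{f}^2+\frac1\eps\norm{(\id-f)(x)-(\id-f)(y)}^2\right).
\end{equation}
If $\sup_{\eps>0}\E_\eps(x,y)<\infty$, then $(\id-f)(x)=(\id-f)(y)$ for some $f\in H$.
\end{proposition}
\begin{proof}
Let $z=x-y$, $A=E_x-E_y$ and $c=(AA^*+\eps)^{-1}z$. Then $\E_\eps(x,y)=\langle z,c\rangle=\norm{A^*c}^2+\eps\norm{c}^2$. Given $f\in H$, let $e=z-Af=(\id-f)(x)-(\id-f)(y)$. By the Cauchy--Schwarz inequality,
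\[
\E_\eps(x,y)=\langle f,A^*c\rangle+\langle e,c\rangle\le\left(\norm{f}^2+\eps^{-1}\norm{e}^2\right)^{1/2}\E_\eps(x,y)^{1/2}.
\]
The minimum is attained at $f=A^*c$, for which $e=\eps c$. If the energies are bounded, then the minimizers $f_\eps$ are bounded and $Af_\eps\to z$ as $\eps\to0$. Any weak cluster point $f$ satisfies $Af=z$.
\end{proof}

\begin{definition}
\label{def:stiff}
$K$ is {\em stiff} if the following conditions hold.
\begin{enumerate}
\item $\E_1(x,0)\to\infty$ as $\norm{x}\to\infty$.
\item For all $M,r>0$, we have $\E_\eps(x,y)\to\infty$ as $\eps\to0$, uniformly over the pairs with $\norm{x},\norm{y}\le M$ and $\norm{x-y}\ge r$.
\end{enumerate}
\end{definition}

\begin{proposition}
\label{prop:stiff}
Let $K$ be regular. If $K$ is stiff, then $\id-f$ is injective with closed range for all $f\in H$, and for every $R$ there is $M$ such that
\begin{equation}
\label{eq:apriori}
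\norm{f}\le R\ \text{ and }\ \norm{x-f(x)}\le R\quad\Longrightarrow\quad\norm{x}\le M.
\end{equation}
Moreover, $K$ is a uniform kernel machine if and only if it is stiff and $\id-f$ has dense range for all $f\in H$.
\end{proposition}
\begin{proof}
Let $K$ be stiff. Under the premises of \cref{eq:apriori}, \cref{eq:ridge} gives $\E_1(x,0)\le R^2+(R+R\norm{E_0})^2$, so the first condition of \cref{def:stiff} provides $M$. Next, suppose that $\norm{f}\le R$, that $\norm{x},\norm{y}\le M$, and that
\[
\norm{(\id-f)(x)-(\id-f)(y)}\le\delta.
\]
Then $\E_{\delta^2}(x,y)\le R^2+1$. By the second condition, $\norm{x-y}\le\sigma(\delta)$, where $\sigma$ depends only on $R$ and $M$, and $\sigma(\delta)\to0$ as $\delta\to0$. Hence $\id-f$ is injective, and a sequence whose image is Cauchy is itself Cauchy. As $f$ is continuous, the range of $\id-f$ is closed.

If the ranges are also dense, then $S$ is defined on $H\times X$. Let $x=S(f,u)$ and $y=S(f',u')$, where $f,f',u,u'$ have norm at most $R$. Then $\norm{x},\norm{y}\le M$, and
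\[
(\id-f)(x)-(\id-f)(y)=u-u'+E_y(f-f').
\]
As $\norm{E_y}$ is bounded for $\norm{y}\le M$, the estimate by $\sigma$ shows that $S$ is uniformly continuous on bounded sets.

Conversely, let $K$ be a uniform kernel machine, so that $S$ is bounded on bounded sets. If $\E_1(x,0)\le C^2$, the minimizer $f$ in \cref{eq:ridge} satisfies $\norm{f}\le C$ and $\norm{x-f(x)}\le C+C\norm{E_0}$. Thus $x=S(f,x-f(x))$ is bounded in terms of $C$. If $\E_\eps(x,y)\le C^2$ and $\norm{x},\norm{y}\le M$, the minimizer satisfies $\norm{f}\le C$. The points $x-f(x)$ and $y-f(y)$ are then bounded in terms of $C$ and $M$, and their distance is at most $C\sqrt\eps$. Thus $\norm{x-y}<r$ as soon as $\eps$ is small in terms of $C,M,r$. Hence $K$ is stiff.
\end{proof}

\section{Acyclic kernels}
\label{sec:acyclic}

Take two distinct states of a feedforward network, and look at the first layer in which they differ. That layer receives the same input in both states. We keep only this property, and we allow the ``first layer'' to depend on the two states in an arbitrary way.

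\subsection{Acyclicity}

\begin{definition}
\label{def:acyclic}
$K$ is {\em acyclic} if, for all $x\ne y$ and all $\eta>0$, there is a reducing projection $P$ such that
\[
P(x-y)\neq0\qquad\text{and}\qquad\norm{P(E_x-E_y)}\le\eta.
\]
\end{definition}

The analog of this condition for finitely many binary neurons is the pairwise condition by which Szab\'o and Welzl~\cite{SW} characterize unique sink orientations of cubes.

\begin{proposition}
\label{prop:causalacyclic}
Every continuous causal kernel is acyclic.
\end{proposition}
\begin{proof}
Let $z=x-y\ne0$ and $\tau=\inf\{t:\pi_tz\ne0\}$. If $\pi_\tau z\ne0$, then $\tau>t_0$ and $\pi_{\tau-}z=0$. By \cref{eq:causal}, $\pi_\tau(E_x-E_y)=0$, and we take $P=\pi_\tau$. Otherwise $\tau<T$. For $t>\tau$ we have $\pi_tz\neq0$ and, by \cref{eq:causal},
\[
\norm{\pi_t(E_x-E_y)}=\norm{\pi_t(E_{y+\pi_tz}-E_y)}\le d(y+\pi_tz,y).
\]
The right-hand side tends to $0$ as $t$ decreases to $\tau$.
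\end{proof}

\subsection{A lower bound on the energy}

For a nonempty set $B\subseteq X$ and $q\ge0$, let
\[
\Omega_B(q)=\sup\left\{d(x,y)^2\,:\,y\in B,\ x\in X,\ \norm{x-y}^2\le q\right\}\in[0,\infty].
\]
This is the modulus of continuity of $K$ around $B$, with both distances squared. We write $\Omega_y$ when $B=\{y\}$. The key step is that an acyclic kernel equips each pair of states with an order of its own, which can be read from the spectrum of $D(x,y)$.

\begin{proposition}
\label{prop:key}
Let $K$ be acyclic. For all $x,y\in X$ and $\eps>0$,
\[
\E_\eps(x,y)\ge\int_0^{\norm{x-y}^2}\frac{dq}{\Omega_y(q)+\eps}.
\]
\end{proposition}
\begin{proof}
Let $z=x-y$ and $D=D(x,y)$. A reducing projection $P$ commutes with $D$, and $\norm{P(E_x-E_y)}^2=\norm{PD}$. This number is at most $s$ if and only if the range of $P$ lies in the spectral subspace of $D$ associated to $[0,s]$.

For $s\ge0$, let $P_s$ be the projection onto the closed span of the ranges of all reducing $P$ with $\norm{PD}\le s$. This span is invariant under the values of $K$, which form a family closed under adjoints. Hence $P_s$ is reducing. Moreover, $\norm{P_sD}\le s$, the family $P_s$ is nondecreasing, and $P_s=\id$ for $s\ge\norm{D}$. We claim that
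\begin{equation}
\label{eq:claim}
P_sz\ne z\quad\Longrightarrow\quad s\le\Omega_y\left(\norm{P_sz}^2\right).
\end{equation}
Suppose that this fails for some $s$, and let $y'=y+P_sz$. Then $x-y'=(\id-P_s)z\ne0$ and $d(y',y)<\sqrt s$. By acyclicity, applied to $x$ and $y'$, there is a reducing $P$ with
\[
P(\id-P_s)z\ne0\qquad\text{and}\qquad\norm{P(E_x-E_{y'})}\le\sqrt s-d(y',y).
\]
By the triangle inequality, $\norm{P(E_x-E_y)}\le\sqrt s$. Therefore $P\le P_s$, that is to say $P(\id-P_s)=0$. This contradiction proves \cref{eq:claim}.

Now fix $h>0$. Let $\Delta_0=P_0$ and $\Delta_j=P_{jh}-P_{(j-1)h}$ for $j\ge1$. Let $q_{-1}=0$ and $q_j=\norm{P_{jh}z}^2$ for $j\ge0$. The projections $\Delta_j$ commute with $D$, only finitely many are nonzero, and their sum is $\id$. On the range of $\Delta_j$ we have $D\le jh$, so
\[
\E_\eps(x,y)\ge\sum_{j\ge0}\frac{\norm{\Delta_jz}^2}{jh+\eps}=\sum_{j\ge0}\frac{q_j-q_{j-1}}{jh+\eps}.
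\]
If $j\ge1$ and $q_j>q_{j-1}$, then \cref{eq:claim} applies to $s=(j-1)h$. It gives $jh\le\Omega_y(q)+h$ for all $q\in[q_{j-1},q_j]$. For $j=0$ this inequality is trivial. Hence
\[
\E_\eps(x,y)\ge\int_0^{\norm{z}^2}\frac{dq}{\Omega_y(q)+h+\eps},
\]
and we let $h\to0$.
\end{proof}

\Cref{prop:key} plays the role of Bihari's inequality~\cite{Bihari}, although there is no time variable. It suggests the following variant of Osgood's condition~\cite{Osgood}. The same squared form appears in the theory of stochastic differential equations~\cite{WY}.

\begin{definition}
\label{def:osgood}
$K$ is {\em Osgood} if, for every nonempty bounded set $B\subseteq X$,
\[
\int_0^1\frac{dq}{\Omega_B(q)}=\infty\qquad\text{and}\qquad\int_1^\infty\frac{dq}{\Omega_B(q)}=\infty.
\]
\end{definition}

A $\lambda$-Lipschitz kernel is Osgood, as $\Omega_B(q)\le\lambda^2q$. An Osgood kernel is regular, as $\Omega_B$ is nondecreasing and the first condition forces $\Omega_B(q)\to0$ for $q\to0$.

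\begin{corollary}
\label{cor:stiff}
Every acyclic Osgood kernel is stiff.
\end{corollary}
\begin{proof}
The function $\Omega_0$ is either bounded or eventually larger than $1$. In both cases $\int_0^\infty dq/(\Omega_0(q)+1)=\infty$, so $\E_1(x,0)\to\infty$ by \cref{prop:key}. If $y$ lies in a ball $B$ and $\norm{x-y}\ge r$, then $\E_\eps(x,y)\ge\int_0^{r^2}dq/(\Omega_B(q)+\eps)$. By monotone convergence, this bound tends to $\infty$ as $\eps\to0$.
\end{proof}

\subsection{Machines without a filtration}

For $a\ge0$, let $\Lambda(a)$ be the unique $\Lambda\ge1$ such that
\begin{equation}
\label{eq:Lambda}
\log\Lambda^2+\Lambda^{-2}-1=a.
\end{equation}
The left-hand side increases from $0$ to $\infty$ on $[1,\infty)$, and $\Lambda(a)\le e^{(1+a)/2}$.

\begin{theorem}
\label{thm:acyclic}
Let $K$ be an acyclic kernel.
\begin{enumerate}
\item If $K$ is Osgood and locally Lipschitz, then it is a uniform kernel machine.
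\item In particular, this holds if $K$ is $\lambda$-Lipschitz. In that case, for all $f\in H$ and $u,v\in X$,
\[
\norm{S_f(u)-S_f(v)}\le\Lambda\left(\lambda^2\norm{f}^2\right)\norm{u-v}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $f\in H$ and $x_0\in X$. Choose $\lambda,\rho>0$ such that $K$ is $\lambda$-Lipschitz on the open ball of radius $3\rho$ around $x_0$. Let $U$ be the open ball of radius $\rho$ around $x_0$. Let $a=\lambda^2\norm{f}^2$, and let $F_s=\id-sf$ for $s\in[0,1]$. We first show that
\begin{equation}
\label{eq:bilipschitz}
\norm{x-y}\le\Lambda(a)\norm{F_s(x)-F_s(y)}\quad\text{for all }x,y\in U\text{ and }s\in[0,1].
\end{equation}
Let $r=\norm{x-y}>0$ and $\delta=\norm{F_s(x)-F_s(y)}$. As $r<2\rho$, we have $\Omega_y(q)\le\lambda^2q$ for $q\le r^2$. By \cref{prop:ridge,prop:key},
\[
\log\left(1+\frac{\lambda^2r^2}{\eps}\right)\le a+\frac{\lambda^2\delta^2}{\eps}\quad\text{for all }\eps>0.
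\]
In particular $\delta>0$. Let $\beta=r^2/\delta^2$. If $\beta\le1$, there is nothing to prove. Otherwise, the choice $\eps=\lambda^2\delta^2/(1-\beta^{-1})$ gives $\log\beta\le a+1-\beta^{-1}$, that is to say $\beta\le\Lambda(a)^2$. This proves \cref{eq:bilipschitz}.

We now use the method of continuity, in the spirit of~\cite[Sect.~5.2]{GT}. Suppose that $V=F_s(U)$ is open, and let $s'\in[0,1]$ satisfy $|s'-s|\,\lambda\norm{f}\Lambda(a)<1$. By \cref{eq:bilipschitz}, the map
\[
G=(s'-s)\,f\circ(F_s|_U)^{-1}\colon V\to X
\]
has Lipschitz constant $\kappa<1$. If $V$ contains the closed ball of radius $b$ around $v$, and $\norm{w-(v-G(v))}\le(1-\kappa)b$, then $w+G$ is a contraction of that ball into itself. Its fixed point shows that $w\in(\id-G)(V)$. Hence $F_{s'}(U)=(\id-G)(V)$ is open. Starting from $F_0(U)=U$, we find in finitely many steps that $F_1(U)$ is open.

As $x_0$ is arbitrary, the range of $\id-f$ is open. It is also closed, by \cref{cor:stiff,prop:stiff}, so it is all of $X$. By \cref{prop:stiff}, $K$ is a uniform kernel machine. If $K$ is $\lambda$-Lipschitz, then $\rho$ is arbitrary, and the second claim is \cref{eq:bilipschitz} with $s=1$.
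\end{proof}

By \cref{prop:causalacyclic}, \cref{thm:acyclic} contains~\cite[Thm.~5]{VB20}. We show in \cref{sec:sharp} that the function $\Lambda$ is optimal.

We call $K$ {\em commutative} if its values commute with each other. This is the case when $X$ is an $L^2$ space and each neuron has its own scalar kernel, so that the $K(x,y)$ are multiplication operators. For such kernels acyclicity is necessary.

\begin{corollary}
\label{cor:commutative}
Let $K$ be commutative. Assume that it is Lipschitz or, more generally, Osgood and locally Lipschitz. The following are equivalent.
\begin{enumerate}
\item $K$ is acyclic.
\item $K$ is a uniform kernel machine.
\item $K$ is a kernel machine.
\item $\id-f$ is injective for all $f\in H$.
\end{enumerate}
\end{corollary}
\begin{proof}
By \cref{thm:acyclic}, each statement implies the next. Suppose that $K$ is not acyclic, and let $x\ne y$ and $\eta>0$ witness this. The spectral projection $P$ of $D(x,y)$ associated to $[0,\eta^2]$ is reducing, because $K$ is commutative. It satisfies $\norm{P(E_x-E_y)}\le\eta$, so $P(x-y)=0$. Therefore $\E_\eps(x,y)\le\norm{x-y}^2/\eta^2$ for all $\eps$. By \cref{prop:ridge}, some $\id-f$ is not injective.
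\end{proof}

\begin{remark}
Commutativity cannot be omitted in \cref{cor:commutative}. If $H$ is spanned by the rotation of $\R^2$ by a right angle, then $K$ is a kernel machine. It is not acyclic, as $0$ and $\id$ are its only reducing projections. If $H$ is spanned by the unilateral shift $f$ of $\ell^2$, then all maps $\id-sf$ are injective, but $\id-f$ is not surjective.
\end{remark}

\subsection{A ring machine}
\label{sec:ring}

We construct a kernel machine whose neurons lie on a circle, each of them reading three quarters of it. It is a continuous relative of the three-party process without causal order of~\cite{BW}.

Let $\T=\R/\mathbb Z$, with arc distance $|t-t'|$, and let $X=L^2(\T,\R^2)$. Let $W_t$ be the multiplication by the indicator of the complement of the arc $J_t=(t,t+\frac14)$. We define a pattern $\theta_t\in X$ and a gate $g_t$ by
\begin{align*}
\theta_t(s)&=\left(\cos2\pi(s-t),\,\sin2\pi(s-t)\right),\\
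g_t(x)&=\max\left(0,\,\tfrac1{16}-\norm{W_t(x-\theta_t)}\right).
\end{align*}
The {\em ring kernel} is
\[
\left(K(x,y)c\right)(t)=g_t(x)\,g_t(y)\exp\left(-\norm{W_t(x-y)}^2\right)c(t).
\]

\begin{proposition}
The ring kernel is Lipschitz and acyclic, hence a uniform kernel machine. It is not causal with respect to any filtration of $X$.
\end{proposition}
\begin{proof}
Let $z=x-y$. The operator $D(x,y)$ is the multiplication by the continuous function
\begin{equation}
\label{eq:ring}
t\mapsto\left(g_t(x)-g_t(y)\right)^2+2g_t(x)g_t(y)\left(1-e^{-\norm{W_tz}^2}\right),
\end{equation}
whose value at $t$ is at most $2\norm{W_tz}^2$. Hence $K$ is Lipschitz.

Let $N_x=\{t:g_t(x)>0\}$. Suppose that $t\in N_x$, that $t'\in N_y$, and that $x=y$ on a set $G$ of measure at least $\frac14$, disjoint from $J_t\cup J_{t'}$. As $|\theta_t(s)-\theta_{t'}(s)|\ge4|t-t'|$ for all $s$,
\begin{equation}
\label{eq:close}
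2|t-t'|\le\norm{(\theta_t-\theta_{t'})1_G}<\tfrac18.
\end{equation}
Taking $x=y$, we see that every $N_x$ has diameter at most $\frac1{16}$, and hence measure at most $\frac18$.

Now let $z\neq0$ and $N=N_x\cup N_y$. The function in \cref{eq:ring} vanishes outside $N$. If $z$ does not, the multiplication by $1_{\T\setminus N}$ is a projection as in \cref{def:acyclic}. Otherwise, \cref{eq:close} applies with $G=\T\setminus(J_t\cup J_{t'}\cup N)$, so $N$ lies in a closed arc of length $\frac18$. Let $\tau$ be the first point of the support of $z$ in that arc. For $0<h<\frac18$, let $P$ be the multiplication by $1_{(\tau,\tau+h)}$. Then $Pz\ne0$, and $\norm{W_tz}\le\norm{Pz}$ for $t\in(\tau,\tau+h)$. Hence $\norm{P(E_x-E_y)}^2\le2\norm{Pz}^2$, which tends to $0$ with $h$. So $K$ is acyclic.

Finally, suppose that $K$ is causal. As $K$ is not constant, the filtration cannot jump from $0$ to $\id$, so it contains a projection $P\ne0,\id$. Let $c$ be in the range of $P$, and $w$ in its null space. By \cref{eq:causal}, $D(x+w,x)c=0$ for all $x$. If $W_tw\ne0$, then $g_t(\theta_t+w)<g_t(\theta_t)$, so $c$ vanishes near $t$ by \cref{eq:ring}. Therefore $s\in[t,t+\frac14]$ whenever $t$ is in the support of $c$ and $s$ is in the support of $w$. Fixing $c\neq0$, we see that all such $w$ are supported in one arc of length $\frac14$. Fixing $w\ne0$, we see the same for all such $c$. This is impossible, as the range and the null space of $P$ span $X$.
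\end{proof}

\section{Non-Lipschitz kernels}
\label{sec:nonlipschitz}

If $K$ is not Lipschitz, then by the uniform boundedness principle $H$ contains maps that are not Lipschitz. Such maps are not finite sums of contractions. For causal kernels we solve the equation approximately instead, by a variant of Tonelli's method of delayed arguments~\cite{Tonelli}. Stiffness takes the place of compactness.

\subsection{Causal kernels}

\begin{theorem}
\label{thm:causal}
Let $K$ be causal with respect to a filtration, not necessarily continuous.
\begin{enumerate}
\item If $K$ is regular, then it is a uniform kernel machine if and only if it is stiff.
\item If $K$ is Osgood, then it is a uniform kernel machine.
\end{enumerate}
\end{theorem}
\begin{proof}
The second claim follows from the first, by \cref{prop:causalacyclic,cor:stiff}. For the first, by \cref{prop:stiff}, we can assume that $K$ is regular and stiff, and we must show that $\id-f$ has dense range.

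Fix $f\in H$, $u\in X$ and $\eta\in(0,1]$. Let $R=\max(\norm{f},\norm{u}+1)$, let $M$ be as in \cref{eq:apriori}, and let $C=\sup_{\norm{x}\le M}\norm{E_x}$. By regularity, there is $\delta>0$ such that
\begin{equation}
\label{eq:delta}
\norm{f}\,d(x,x')\le\eta\quad\text{whenever }\norm{x}\le M\text{ and }\norm{x'-x}\le C\delta.
\end{equation}

The maps $f'\mapsto\pi_tf'$ form a nondecreasing family of projections of $H$, so $t\mapsto\pi_tf$ has one-sided limits in $H$. Evaluating at points of $X$, we see that it is right-continuous, with left limits $\pi_{t-}f$. By compactness of $[t_0,T]$, there is a partition $t_0<t_1<\dots<t_N=T$ such that $\norm{\pi_{t_l-}f-\pi_{t_{l-1}}f}\le\delta$ for all $l$. Let
\[
p_{2l}=\pi_{t_l},\qquad p_{2l-1}=\pi_{t_l-},\qquad\Delta_j=p_j-p_{j-1}.
\]
These projections are reducing. From \cref{eq:causal} we get $\pi_sE_x=\pi_sE_{px}$ for every projection $p\ge\pi_{s-}$. Letting $s$ increase to $t_l$ when $j=2l-1$ is odd, we obtain the following properties.
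\begin{itemize}
\item For all $j$, $\Delta_jf(x)$ depends only on $p_jx$.
\item For even $j$, $\Delta_jf(x)$ depends only on $p_{j-1}x$.
\item For odd $j$, $\norm{\Delta_jf}\le\delta$.
\end{itemize}
Define
\[
x_0=u\qquad\text{and}\qquad x_i=x_{i-1}+\Delta_if(x_{i-1})\quad\text{for }i\in\{1,\dots,2N\}.
\]
We prove by induction on $i$ that
\begin{equation}
\label{eq:induction}
\norm{x_i-u-p_if(x_i)}\le\eta\qquad\text{and}\qquad\norm{x_i}\le M.
\end{equation}
The first inequality implies the second, by \cref{eq:apriori} applied to $p_if$. It is trivial for $i=0$. Assume \cref{eq:induction} for all indices smaller than $i$. For $j\le i$ we have $p_jx_i=p_jx_j$, hence $\Delta_jf(x_i)=\Delta_jf(x_j)$. Therefore
\[
x_i-u-p_if(x_i)=\sum_{j=1}^i\left(\Delta_jf(x_{j-1})-\Delta_jf(x_j)\right).
\]
The terms of this sum are mutually orthogonal. Those with even $j$ vanish, because $p_{j-1}x_j=p_{j-1}x_{j-1}$. For odd $j$ we have $\norm{x_{j-1}}\le M$, and thus $\norm{x_j-x_{j-1}}\le C\delta$. By \cref{eq:bessel,eq:delta},
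\[
\norm{x_i-u-p_if(x_i)}^2\le\sum_{j\le i,\ j\text{ odd}}\norm{\Delta_jf}^2\,d(x_{j-1},x_j)^2\le\eta^2.
\]
This proves \cref{eq:induction}. As $p_{2N}=\id$, the point $(\id-f)(x_{2N})$ is within distance $\eta$ of $u$.
\end{proof}

\subsection{Integral kernels}

Let $X=L^2([t_0,T],\R^n)$, and let $\pi_t$ be the multiplication by $1_{[t_0,t]}$. Let $k$ be a continuous, positive-semidefinite scalar kernel on $\R^n$. We assume that $k(u,u)\le C(1+|u|^2)$ for some $C$, so that the following integrals are defined for all $x,y\in X$. As in~\cite[Sect.~4.3.1]{VB20}, we consider the causal kernel
\begin{equation}
\label{eq:integral}
\left(K(x,y)c\right)(t)=\left(\int_{t_0}^tk(x(s),y(s))\,ds\right)c(t).
\end{equation}
Let $\psi(u,v)=k(u,u)+k(v,v)-2k(u,v)$. Then $D(x,y)$ is the multiplication by
\[
Q(t)=\int_{t_0}^t\psi(x(s),y(s))\,ds,
\]
and $d(x,y)^2=Q(T)$. For $q>0$, we set
\[
\Theta(q)=\sup_{u,v\in\R^n}\frac{\psi(u,v)}{1+|v|^2+|u-v|^2/q}.
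\]

\begin{theorem}
\label{thm:integral}
For the kernel in \cref{eq:integral}, the following are equivalent.
\begin{enumerate}
\item $\int_0^1dq/\Theta(q)=\infty$.
\item $K$ is Osgood.
\item $K$ is a uniform kernel machine.
\item $K$ is a kernel machine.
\item $\id-f$ is injective for all $f\in H$.
\end{enumerate}
\end{theorem}
\begin{proof}
The function $\Theta$ is nondecreasing. For some constant $C'$,
\[
\psi(u,v)\le2k(u,u)+2k(v,v)\le C'\left(1+|v|^2+|u-v|^2\right),
\]
so $\Theta(q)\le C'\max(1,q)$. If $\norm{x-y}^2\le q$, integrating the definition of $\Theta$ gives
\[
d(x,y)^2\le\left(T-t_0+\norm{y}^2+1\right)\Theta(q).
\]
Hence the first statement implies the second. The second implies the third by \cref{thm:causal}, and the next two implications are immediate.

Suppose now that $\int_0^1dq/\Theta(q)<\infty$. Let $q_j=2^{-j}$. By monotonicity, $\Theta(q_j)>0$ and $\sum_{j\ge0}q_j/\Theta(q_j)<\infty$. Choose $u_j,v_j\in\R^n$ such that
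\[
\psi(u_j,v_j)\ge\tfrac12\Theta(q_j)\left(1+|v_j|^2+|u_j-v_j|^2/q_j\right).
\]
In particular $u_j\ne v_j$. Let $\ell_j=q_j/\psi(u_j,v_j)$. Then
\begin{equation}
\label{eq:budget}
\sum_{j\ge0}\ell_j\left(1+|v_j|^2+\frac{|u_j-v_j|^2}{q_j}\right)\le2\sum_{j\ge0}\frac{q_j}{\Theta(q_j)}<\infty.
\end{equation}
Let $s_j=t_0+\sum_{i\ge j}\ell_i$, and choose $J$ such that $s_J\le T$. For $j\ge J$, set $x=u_j$ and $y=v_j$ on the interval $(s_{j+1},s_j]$, which has length $\ell_j$. Set $x=y=0$ elsewhere. By \cref{eq:budget}, $x$ and $y$ belong to $X$, and they are distinct. On $(s_{j+1},s_j]$,
\[
Q(t)\ge\sum_{i>j}\ell_i\,\psi(u_i,v_i)=\sum_{i>j}q_i=q_j.
\]
Therefore, for all $\eps>0$,
\[
\E_\eps(x,y)=\int_{t_0}^T\frac{|x(t)-y(t)|^2}{Q(t)+\eps}\,dt\le\sum_{j\ge J}\ell_j\frac{|u_j-v_j|^2}{q_j}<\infty.
\]
By \cref{prop:ridge}, some $\id-f$ is not injective.
\end{proof}

\begin{corollary}
\label{cor:stationary}
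Let $k(u,v)=\kappa(u-v)$, and let $m(r)=\max_{|w|\le r}\left(\kappa(0)-\kappa(w)\right)$. The kernel in \cref{eq:integral} is a kernel machine if and only if
\[
\int_0^1\frac{r\,dr}{m(r)}=\infty.
\]
\end{corollary}
\begin{proof}
Here $\psi(u,v)=2(\kappa(0)-\kappa(u-v))$. Taking $v=0$ and $|u|\le r$ in the definition of $\Theta$ gives $\Theta(r^2)\ge m(r)$. For the opposite bound, we cut the segment from $u$ to $v$ into at most $1+|u-v|/r$ pieces of length at most $r$. As $\sqrt\psi$ is a pseudometric,
\[
\psi(u,v)\le2m(r)\left(1+|u-v|/r\right)^2\le4m(r)\left(1+|u-v|^2/r^2\right).
\]
Hence $\Theta(r^2)\le4m(r)$, and we apply \cref{thm:integral}.
\end{proof}

\paragraph{Examples.}
For the Mat\'ern kernel of smoothness $\nu$~\cite[Sect.~4.2]{RW}, the order of $m(r)$ as $r\to0$ is $r^{2\nu}$ if $\nu<1$, it is $r^2\log(1/r)$ if $\nu=1$, and it is $r^2$ if $\nu>1$. We thus obtain a kernel machine exactly when $\nu\ge1$. For $\nu=1$ the kernel $K$ is not Lipschitz, as one sees on constant functions, so~\cite[Thm.~5]{VB20} does not apply. The Laplace kernel $e^{-|u-v|}$, which has $\nu=\frac12$, does not give a kernel machine.

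Without translation invariance, smoothness of $k$ is not enough. Let $n=1$ and $k(u,v)=\exp(-(u^2-v^2)^2)$. For $q\le1$, the choice $v=q^{-1/4}$ and $u=\sqrt{v^2+1}$ shows that $\Theta(q)\ge\sqrt q/3$. Hence this bounded analytic kernel does not give a kernel machine.

\subsection{Sharpness}
\label{sec:sharp}

\Cref{thm:integral} shows that the first condition of \cref{def:osgood} is sharp. It remains to discuss the second condition, and the constant in \cref{thm:acyclic}.

\begin{proposition}
Let $X=L^2([t_0,T],\R)$, and let $\gamma\colon[0,\infty)\to[1,\infty)$ be nondecreasing and locally Lipschitz, with $\gamma(0)=1$. The kernel
\[
\left(K(x,y)c\right)(t)=\gamma\left(\norm{\pi_tx}^2\right)\gamma\left(\norm{\pi_ty}^2\right)c(t)
\]
is a kernel machine if and only if it is Osgood, and this happens if and only if $\int_0^\infty dq/\gamma(q)^2=\infty$.
\end{proposition}
\begin{proof}
$K$ is causal and Lipschitz on bounded sets. For bounded $B$ and large $q$, we have $\Omega_B(q)\le\gamma(4q)^2$. If the integral diverges, then $K$ is Osgood, hence a kernel machine by \cref{thm:causal}. Suppose that it converges, and let $f=K(\cdot,0)b$, where $b$ is a constant function. If $x=f(x)$, then $q(t)=\norm{\pi_tx}^2$ solves $q'=b^2\gamma(q)^2$, so
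\[
b^2(T-t_0)=\int_0^{\norm{x}^2}\frac{dq}{\gamma(q)^2}.
\]
For large $b$ this is impossible, so $\id-f$ is not surjective.
\end{proof}

\begin{proposition}
\label{prop:sharp}
Let $K$ be the kernel in \cref{eq:integral} with $k(u,v)=\langle u,v\rangle$. Then $K$ is $1$-Lipschitz, and for every $a>0$ there is $f\in H$ such that $\norm{f}^2=a$ and $S_f$ has Lipschitz constant exactly $\Lambda(a)$.
\end{proposition}
\begin{proof}
With $z=x-y$, we have $Q(t)=\norm{\pi_tz}^2$, so $d(x,y)=\norm{z}$. Let $\norm{z}=1$, let $\eps>0$, and let $f$ be the minimizer in \cref{eq:ridge}. By the proof of \cref{prop:ridge}, the difference $e=(\id-f)(x)-(\id-f)(y)$ equals $\eps z/(Q+\eps)$. Let $\beta=1+1/\eps$. The substitution $q=Q(t)$ gives
\[
\E_\eps(x,y)=\int_0^1\frac{dq}{q+\eps}=\log\beta\qquad\text{and}\qquad\norm{e}^2=\int_0^1\frac{\eps^2\,dq}{(q+\eps)^2}=\beta^{-1}.
\]
Hence $\norm{f}^2=\E_\eps(x,y)-\norm{e}^2/\eps=\log\beta+\beta^{-1}-1$. By \cref{eq:Lambda},
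\[
\frac{\norm{z}}{\norm{e}}=\sqrt\beta=\Lambda\left(\norm{f}^2\right),
\]
which matches the upper bound of \cref{thm:acyclic}. As $\eps$ varies, $\norm{f}^2$ takes all positive values.
\end{proof}

\begin{remark}
In \cref{prop:sharp}, $H$ consists of the linear Volterra integral operators of Hilbert--Schmidt class. For these, the bound $\exp((1+\norm{f}^2)/2)$ is a case of Carleman's inequality~\cite{Carleman}, whose sharpness is studied in~\cite{DP}. \Cref{thm:acyclic} and \cref{prop:sharp} show that they are the worst case among all acyclic $1$-Lipschitz kernels, linear or not.
\end{remark}

\section{Conclusions}

The two hypotheses of~\cite[Thm.~5]{VB20} serve to keep the energy of pairs of states large, and each can be weakened to a condition that is exact on a natural class of kernels. The filtration can be replaced by acyclicity, which characterizes kernel machines among commutative Lipschitz kernels. The order of computation may then depend on the state, as it does in the ring machine, at no cost in the optimal stability constant. For causal kernels, the Lipschitz hypothesis can be replaced by the Osgood condition, which characterizes kernel machines among integral kernels with a scalar base kernel.

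One case remains open. For an acyclic Osgood kernel, \cref{cor:stiff,prop:stiff} show that $\id-f$ is injective with closed range, and that solutions are stable when they exist. We have proved that they exist if the kernel is locally Lipschitz or causal. We do not know whether they exist when it is neither.

\begin{thebibliography}{99}

\bibitem{BCRWZ}
\"A.~Baumeler, F.~Costa, T.~C. Ralph, S.~Wolf, and M.~Zych.
\newblock Reversible time travel with freedom of choice.
\newblock {\em Classical and Quantum Gravity}, 36(22):224002, 2019.

\bibitem{BT}
\"A.~Baumeler and E.~Tselentis.
\newblock Equivalence of grandfather and information antinomy under intervention.
\newblock {\em arXiv:2004.12921}, 2020.

\bibitem{BW}
\"A.~Baumeler and S.~Wolf.
\newblock The space of logically consistent classical processes without causal order.
\newblock {\em New Journal of Physics}, 18(1):013036, 2016.

\bibitem{Bihari}
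I.~Bihari.
\newblock A generalization of a lemma of Bellman and its application to uniqueness problems of differential equations.
\newblock {\em Acta Mathematica Academiae Scientiarum Hungaricae}, 7:81--94, 1956.

\bibitem{Carleman}
T.~Carleman.
\newblock Zur Theorie der linearen Integralgleichungen.
\newblock {\em Mathematische Zeitschrift}, 9:196--217, 1921.

\bibitem{DeSantis}
R.~M. De~Santis.
\newblock On a generalized Volterra equation in Hilbert space.
\newblock {\em Proceedings of the American Mathematical Society}, 38:563--570, 1973.

\bibitem{DP}
L.~T. Dechevski and L.~E. Persson.
\newblock Sharp generalized Carleman inequalities with minimal information about the spectrum.
\newblock {\em Mathematische Nachrichten}, 168:61--77, 1994.

\bibitem{Dourdent}
H.~Dourdent, A.~Leitherer, E.-C. Boghiu, K.~Simonov, R.~Kunjwal, and A.~Ac\'in.
\newblock What makes a causal loop consistent?
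\newblock {\em arXiv:2609.39735}, 2026.

\bibitem{GT}
D.~Gilbarg and N.~S. Trudinger.
\newblock {\em Elliptic Partial Differential Equations of Second Order}.
\newblock Springer, 2nd edition, 1983.

\bibitem{MP}
C.~A. Micchelli and M.~Pontil.
\newblock On learning vector-valued functions.
\newblock {\em Neural Computation}, 17(1):177--204, 2005.

\bibitem{Osgood}
W.~F. Osgood.
\newblock Beweis der Existenz einer L\"osung der Differentialgleichung $dy/dx=f(x,y)$ ohne Hinzunahme der Cauchy--Lipschitz'schen Bedingung.
\newblock {\em Monatshefte f\"ur Mathematik und Physik}, 9:331--345, 1898.

\bibitem{RW}
C.~E. Rasmussen and C.~K.~I. Williams.
\newblock {\em Gaussian Processes for Machine Learning}.
\newblock MIT Press, 2006.

\bibitem{SW}
T.~Szab\'o and E.~Welzl.
\newblock Unique sink orientations of cubes.
\newblock In {\em Proceedings of the 42nd IEEE Symposium on Foundations of Computer Science}, pages 547--555, 2001.

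\bibitem{TC}
G.~Tobar and F.~Costa.
\newblock Reversible dynamics with closed time-like curves and freedom of choice.
\newblock {\em arXiv:2001.02511}, 2020.

\bibitem{Tonelli}
L.~Tonelli.
\newblock Sulle equazioni funzionali del tipo di Volterra.
\newblock {\em Bulletin of the Calcutta Mathematical Society}, 20:31--48, 1928.

\bibitem{VB20}
P.~Vertechi and M.~G. Bergomi.
\newblock Parametric machines: a fresh approach to architecture search.
\newblock {\em arXiv:2007.02777}, 2020.

\bibitem{VB22}
P.~Vertechi and M.~G. Bergomi.
\newblock Machines of finite depth: towards a formalization of neural networks.
\newblock {\em arXiv:2204.12786}, 2022.

\bibitem{WY}
S.~Watanabe and T.~Yamada.
\newblock On the uniqueness of solutions of stochastic differential equations II.
\newblock {\em Journal of Mathematics of Kyoto University}, 11:553--563, 1971.

\end{thebibliography}

\end{document}
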